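# Overfitting as Lossy Compression: Exact Risk Curves for Two-Layer ReLU Networks with Moderate Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mallinar et al. (2022) classified overfitting as benign, tempered, or catastrophic, and asked which conditions place a neural network in each regime. We answer in terms of width, for two-layer ReLU networks with both layers free. The input dimension $d\ge2$ is fixed, and the data have a bounded input density and satisfy a mild regularity condition. The networks are *moderate*: their weights are at most polynomial, and their root-mean-square output subpolynomial, in the sample size $n$. Width $m$ then matters only through the rate $\rho=\lim (d-1)m\log n/(3n)\in(0,\infty)$. For regression with a bounded target and Gaussian noise, the clipped least-squares network has training error $\sigma^2e^{-2\rho}$ and test error $\sigma^2(2-e^{-2\rho})$, up to terms exponentially small in the clipping level. For classifiers with unit output gap on the training inputs, we find every attainable behavior: a training law $P$ and a test law $Q$ occur together asymptotically if and only if $\mathrm{KL}(P\|Q)\le\rho$. This gives the exact risk of binary empirical risk minimization, a trichotomy for interpolating networks, and a noise profile of slope one for the narrowest of them.

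## 1 Introduction

Neural networks that fit noisy labels usually lose some accuracy, but not all of it. Mallinar et al. (2022) named this behavior *tempered* overfitting. It lies between *benign* overfitting, where the risk tends to the Bayes risk, and *catastrophic* overfitting, where the predictor becomes useless. They measured it by the *noise profile*, the limiting test error as a function of the training noise.

For kernel regression, they obtained a spectral trichotomy under a universality assumption. For networks their evidence was experimental, and they left two questions. What replaces the spectrum in deciding a network's regime? And why do the noise profiles of interpolating classifiers look like lines of slope one?

We study both questions through the set of all networks of a given width. We show that, within the moderate class, each ReLU neuron stores $\frac{d-1}{3}\log n$ nats about the noise. Networks can use this storage as efficiently as the best lossy compression code, so their risk curves are rate–distortion curves.

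### 1.1 Summary of Contributions

All results assume the data condition and the moderate network class of Section 2.

- **Regression (Theorem 1).** For bounded targets and Gaussian noise, we compute the training and test errors of the clipped global least-squares network at every rate. They sum to $2\sigma^2$, up to the clipping error.
- **Classification (Theorem 2).** For unit-gap classifiers with any number of classes and input-dependent noise, we determine all attainable pairs of training and test behavior.
- **Where overfitting occurs (Corollary 3).** For binary labels, up to the interpolation threshold, the training-error minimizer overfits exactly where the noise exceeds an explicit level.
- **A network trichotomy (Corollary 4).** Under uniform label noise, the test errors of interpolators fill an explicit interval. For the narrowest interpolators it collapses to the flip probability.

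The results concern global minimizers and attainable networks. We do not analyze gradient descent.

### 1.2 Relation to Prior Work

The closest results connect tempered overfitting to description length. Manoj and Srebro (2023) show that the shortest interpolating program has the nearest-neighbor error of Cover and Hart (1967) under random label noise. Harel et al. (2024) prove the same for the smallest interpolating threshold network with binary weights, Boolean inputs, and depth at least 16. Our slope-one corollary follows their principle that optimal compression determines test error. For shallow real-weight networks, however, the standard counting bound is too large by a factor of three. Removing this factor, and attaining the corrected bound at every rate, is our main task.

Kornowski et al. (2023) and Joshi et al. (2024) prove tempered overfitting results for univariate ReLU networks. Nakkiran and Bansal (2020) conjecture that interpolating classifiers reproduce the conditional label distribution. Nikolaou (2026) studies the label information that interpolators must store. Least squares over shallow networks has been analyzed at the level of convergence rates (Yang and Zhou, 2023), and sharply for quadratic networks on high-dimensional Gaussian inputs (Erba et al., 2025). Memorization of arbitrary points in general position uses order $n/d$ neurons (Baum, 1988; Bubeck et al., 2020). That a real weight can carry logarithmically many bits is known from VC theory (Maass, 1994).

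Several ideas are borrowed. The rate–distortion functions are classical (Cover and Thomas, 2006). Donoho (2002) and Weissman and Ordentlich (2005) describe the outputs of optimal lossy codes applied to noisy data. Our upper bound is an Occam inequality in the spirit of McAllester (1999). It uses ridgelet-type test functions (Candès, 1999), Maurey's sampling (Pisier, 1981), and a supersample (Steinke and Zakynthinou, 2020). Our construction draws on successive sparse regression codes (Venkataramanan et al., 2014), likelihood encoders (Song et al., 2016), and the nibble method (Rödl, 1985).

## 2 Networks and Their Rates

### 2.1 Definitions

The training set consists of $n$ independent copies of $(X,Y)$. We write $\mathrm E_{\rm tr}$ for the training average and $\mathrm E_{\rm te}$ for the expectation over a fresh pair, with the network held fixed. Logarithms are natural, $[z]_B$ is $z$ clipped to $[-B,B]$, and "w.h.p." means with probability tending to one.

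**Assumption 1.** The dimension $d\ge2$ is fixed. The input $X$ lies in a connected open set $\Omega\subset(-1,1)^d$ and has a bounded density. For some $\beta>0$, the total variation distance between $(X+h,Y)$ and $(X,Y)$ is $O(|h|^\beta)$.

This allows densities and targets that are Hölder continuous on finitely many Lipschitz pieces. We assume it throughout.

**Moderate networks.** Fix any $A\ge10$ and any sequence with $\log^3n\le\Lambda_n=n^{o(1)}$. Let $\mathcal N_m$ consist of the functions $f:\mathbb R^d\to\mathbb R^K$ of the form
$$f(x)=a_0+\sum_{j=1}^m a_j(w_j\cdot x-b_j)_+,\qquad |w_j|=1,\quad |a_j|\le n^A\ (j\ge1),\quad \|f\|_{L^2(\Omega)}\le\Lambda_n .$$
The *rate* of a network of width $m$ is
$$\operatorname{rate}(m)=\frac{(d-1)\,m\log n}{3n}.$$
Unless stated otherwise, $m=m_n$ and $\operatorname{rate}(m)\to\rho\in(0,\infty)$.

### 2.2 Training and Test Laws

For $K\ge2$ classes, a network predicts $h_f(x)=\arg\max_k f_k(x)$. Its *gap* is the difference between its two largest outputs. To fix the scale, we require the gap to be at least 1 at every training input, and call such a network *decisive*. An *interpolator* is a decisive network with no training errors.

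The *training law* $P_f$ is the empirical law of $(X_i,Y_i,h_f(X_i))$. The *test law* $Q_f$ is the law of $(X,Y,h_f(X))$ for a fresh pair.

A pair $(P,Q)$ of laws for $(X,Y,\hat Y)$ is *admissible* if both give $(X,Y)$ its true law and, under $Q$, the prediction $\hat Y$ is independent of $Y$ given $X$. Such a pair is described by kernels $P(k|x,y)$ and $q(k|x)$. We fix a metric for weak convergence of pairs of laws on $[-1,1]^d\times\{1,\dots,K\}^2$.

## 3 Overfitting in Two-Layer Networks

### 3.1 Regression

**Theorem 1 (Least-squares risk curve).** Let $Y=f^*(X)+\xi$, with $f^*$ bounded and $\xi\sim N(0,\sigma^2)$ independent of $X$, where $\sigma>0$. Fix $B\ge\|f^*\|_\infty$. W.h.p., every $f$ that minimizes $\mathrm E_{\rm tr}(Y-[f(X)]_B)^2$ over $\mathcal N_m$ to within $1/n$ satisfies
$$\mathrm E_{\rm tr}(Y-[f(X)]_B)^2=\sigma^2e^{-2\rho}+O(e^{-cB^2}),$$
$$\mathrm E_{\rm te}(Y-[f(X)]_B)^2=\sigma^2(2-e^{-2\rho})+O(e^{-cB^2}).$$
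The constant $c>0$ and the implied constants depend only on $\rho$, $\sigma$ and $\|f^*\|_\infty$.

The factor $2-e^{-2\rho}$ is the network counterpart of the spectral exponent $\alpha$ in the formula $\alpha\sigma^2$ of Mallinar et al. It rises from the benign value 1 to the nearest-neighbor value 2. It depends on neither the target nor the input density. Each unit of training error gained below the noise level costs one unit of test error.

### 3.2 Classification

Define
$$S_n=\{(P_f,Q_f): f\in\mathcal N_m\text{ decisive}\},\qquad S(\rho)=\{(P,Q)\text{ admissible}:\mathrm{KL}(P\|Q)\le\rho\}.$$

**Theorem 2 (All attainable behaviors).**

(a) $S_n\to S(\rho)$ in Hausdorff distance, in probability.

(b) If $\rho>H(Y|X)$, the pairs arising from interpolators converge in the same sense to $\{(P,Q)\in S(\rho):P(\hat Y=Y)=1\}$.

Questions about networks thus become convex problems about kernels. Let $H_2$ denote binary entropy.

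**Corollary 3 (Empirical risk minimization).** Let $K=2$, let $y^*$ be a Bayes classifier, and let $p(x)=\Pr(Y\ne y^*(x)\mid X=x)$. For $0<\rho\le H(Y|X)$, define $D\in[0,\frac12)$ by
$$\mathbb E\,\big(H_2(p(X))-H_2(D)\big)_+=\rho .$$
Let $f$ minimize training error among decisive networks in $\mathcal N_m$. In probability, its training error tends to $\mathbb E\min(p(X),D)$, and for each measurable set $E$,
$$\mathrm E_{\rm te}\mathbf 1\{X\in E,\ h_f(X)\ne y^*(X)\}\to\mathbb E\left[\mathbf 1_E(X)\,\frac{(p(X)-D)_+}{1-2D}\right].$$

So one network can be benign where $p(x)\le D$ and overfit elsewhere. The level $D$ falls as the width grows.

**Corollary 4 (Network trichotomy).** The least width $m^*$ of a moderate interpolator satisfies $\operatorname{rate}(m^*)\to H(Y|X)$ in probability. For any moderate interpolator of width $m^*$, the test law of $(X,h_f(X))$ converges weakly, in probability, to the law of $(X,Y)$.

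Suppose further that a clean label $y^*(X)$ is replaced, with probability $p\in(0,1-\frac1K)$, by a uniformly chosen other label. Put
$$\Gamma_p(e)=(1-p)\log\frac1{1-e}+p\log\frac{K-1}{e},$$
so that $H(Y|X)=\Gamma_p(p)$. The clean test error of the narrowest interpolators tends to $p$. For $\rho>\Gamma_p(p)$, the set of clean test errors of interpolators in $\mathcal N_m$ converges in probability to the interval $\{e:\Gamma_p(e)\le\rho\}$. In particular, w.h.p.:

(a) If $\Gamma_p(p)<\rho<\log K$, every interpolator is tempered: its clean error stays bounded away from $0$ and below $1-\frac1K$.

(b) If $\rho\ge\log K$, there are catastrophic interpolators, with error tending to $1-\frac1K$.

(c) Benign interpolators, with clean error tending to zero, exist if and only if $\operatorname{rate}(m)\to\infty$.

The narrowest interpolators therefore have a noise profile of slope exactly one. They also satisfy the feature calibration proposed by Nakkiran and Bansal (2020), for every fixed partition of the inputs. This contrasts with critically parameterized linear regression, which Mallinar et al. list as catastrophic.

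**Where the constant comes from.** Three ReLUs form a tent supported on a thin slab. There are about $n^d$ distinguishable slabs, so an unordered list of about $n/\log n$ slabs carries $(d-1)\log n$ nats per entry. One or two neurons cannot cancel away from their hyperplanes. In a moderate network, their fine positions therefore carry almost no usable information. Appendix A proves this upper bound, Appendix B attains it, and Appendix C derives the results above.

## 4 Limitations

First, the exact constant needs the moderate class. For unrestricted networks we prove the upper bound only with $3\rho$ in place of $\rho$, and we do not know whether the theorems extend.

Second, the upper bound applies to every training method whose output lies in the class, but the construction uses knowledge of the distribution. We do not claim that gradient descent finds these networks. In particular, our slope-one result does not cover the much wider networks in the experiments of Mallinar et al.

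Finally, Theorem 1 needs Gaussian noise, and all results are asymptotic in fixed dimension. Convergence may be slow.

## 5 Conclusion

For moderate two-layer ReLU networks, the rate plays the role that the spectrum plays for kernels. It fixes the least-squares risk, the attainable behaviors of classifiers, and the regimes available to interpolators. A natural next question is whether gradient training of a wide network has an effective rate for which the same formulas hold.

## A The Upper Bound

Throughout the appendices, $\lambda=\log n$, $n$ is large, and constants $C,c>0$ do not depend on $n$.

A *test function* has the form $\varphi(x,y,z)=\Phi(x,y,[u_1\cdot z]_B,\dots,[u_J\cdot z]_B)$. Here $B$ and the vectors $u_j$ are fixed, and $\Phi$ is bounded, measurable, and uniformly Lipschitz in its last $J$ arguments. Write $\varphi_f=\varphi(X,Y,f(X))$.

**Proposition A.1.** For each test function $\varphi$ and $\varepsilon>0$, w.h.p. all $f\in\mathcal N_m$ satisfy
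$$\mathrm E_{\rm tr}\varphi_f\le\rho+\log\mathrm E_{\rm te}e^{\varphi_f}+\varepsilon .$$

The main step is a covering lemma.

**Lemma A.2.** Fix a small $\delta>0$ and a compact connected $\Omega'\subset\Omega$. Take $N=O(n)$ points $x_i\in\Omega'$ such that every slab of width $h$ contains $O(nh+\lambda)$ of them. There is a family of at most $e^{(\rho+C_0\delta)n}$ subspaces of $(\mathbb R^K)^N$, each of dimension $O(m)$, with the following property. For every $f\in\mathcal N_m$, some $g$ in one of them satisfies $\frac1n\sum_i|f(x_i)-g_i|^2=o(1)$, uniformly in $f$. The constant $C_0$ depends only on $d$ and $\rho$.

**Proof.** Put $R=n^\delta$. On $\Omega$, write $f$ as an affine function plus $\frac12\sum_ja_j|\ell_j|$, where $\ell_j=w_j\cdot x-b_j$. After merging terms, the hyperplanes $H_j=\{\ell_j=0\}$ are distinct and meet $\Omega$, and $|a_j|\le n^{A+1}$. The distance between two neurons is $\min_\pm|(w_j,b_j)\pm(w_k,b_k)|$.

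*Step 1: isolated groups.* Let $r_j$ be the distance from $j$ to its second-nearest other neuron, capped at $n^{-1/d}$. Call $j$ *crowded* if $r_j<R^5/n$.

If an uncrowded $j$ has a neighbor within $r_j/R^2$, the two form a group with leader $j$ and scale $\theta=r_j/R$. They are mutual nearest neighbors, so such pairs are disjoint. If both qualify as leader, choose either. Every remaining uncrowded $j$ leads a singleton group of scale $\theta=r_j/R^3$.

Each group has diameter at most $\theta/R$ and distance at least $R\theta/2$ from all other neurons. Also $\theta\ge R^2/n$.

*Step 2: isolated groups have small amplitude.* Consider a group with a hyperplane meeting $\Omega'$; the other groups are affine on $\Omega'$. Denote the leader's data by $a,\ell,w,H$. Orient the partner so that $\ell'=\ell-t\pi$, where $t$ is their distance and $\pi$ is an affine function with unit coefficient vector. For a singleton set $a'=t=0$. Define $A_G=\theta|a+a'|+t|a'|$. We claim
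$$\sum_G\theta_GA_G^2\le C\Lambda_n^2. \tag{1}$$

Fix a nonnegative $\chi\in C_c^\infty(\Omega)$ equal to 1 near $\Omega'$. Fix $\kappa_1,\kappa_2\in C_c^\infty(-1,1)$ with $M$ vanishing moments, such that $\kappa_1(u)=1$ and $\kappa_2(u)=u$ near zero. Put
$$\Psi_1=\chi\,\kappa_1(\ell/\theta),\qquad\Psi_2=\chi\,\pi\,\kappa_2(\ell/\theta),\qquad\psi_i=\partial_w^2\Psi_i,$$
omitting $i=2$ for singletons. Then $\|\psi_i\|_2^2\le C\theta^{-3}$, and integration by parts gives
$$\langle f,\psi_i\rangle=\sum_ka_k(w_k\cdot w)^2\int_{H_k}\Psi_i. \tag{2}$$

Each $\kappa_i$ is the $M$-th derivative of a compactly supported function. So $M$ integrations by parts along a unit vector $v$ with $|v\cdot w|\ge cR\theta$ gain a factor $O(R^{-M})$. We use this twice.

- If a hyperplane $H_k$ outside the group meets the support of $\Psi_i$, isolation forces its angle with $H$ to be at least $cR\theta$. Choosing $v$ parallel to $H_k$ bounds its term in (2) by $Cn^{A+1}R^{-M}$.
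- If test functions of two groups have intersecting supports, their leaders make an angle at least $cR\max(\theta_G,\theta_{G'})$. Choosing $v\perp w_{G'}$ bounds their inner product by $C\theta_G^{-2}\theta_{G'}^{-2}R^{-M}$.

Fix $M$ so that both bounds are below $n^{-10}$. The Gram matrix of all the functions $\theta_G^{3/2}\psi_{G,i}$ then has bounded norm. Hence
$$\sum_{G,i}\theta_G^3|\langle f,\psi_{G,i}\rangle|^2\le C\Lambda_n^2. \tag{3}$$

On $H'\cap\Omega$ we have $\ell/\theta=t\pi/\theta=O(1/R)$. Therefore (2) gives
$$\langle f,\psi_1\rangle=(a+a')\int_H\chi+O(t|a'|+n^{-9}),$$
$$\langle f,\psi_2\rangle=\frac{ta'}{\theta}(w\cdot w')^2\int_{H'}\chi\pi^2+O(n^{-9}).$$
Both integrals are bounded below. Indeed, $H$ and $H'$ contain discs of fixed radius on which $\chi=1$, and $\nabla\pi$ has component only $O(t)$ along $w'$. Thus $A_G\le C\theta\sum_i|\langle f,\psi_i\rangle|+n^{-8}$, and (3) implies (1).

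*Step 3: rounding.* Take any $\tilde\ell_G$ within $\theta_G/R$ of the leader, and put
$$e_G=\tfrac12\sum_{k\in G}a_k\big(|\ell_k|-\ell_k\operatorname{sgn}\tilde\ell_G\big).$$
This function is bounded by $CA_G$ and vanishes outside a slab of width $O(\theta_G/R)$. Since $\theta_G/R\ge R/n$, the slab hypothesis and (1) give $\sum_G\frac1n\sum_i|e_G(x_i)|^2\le C\Lambda_n^2/R$.

Mark each group independently with probability $\delta$, and let
$$g=f-\sum_G\big(1-\delta^{-1}\mathbf 1\{G\text{ marked}\}\big)e_G.$$
The coefficients are independent and centered. By Markov's inequality, some outcome has at most $3\delta m$ marked groups and $\frac1n\sum_i|f(x_i)-g(x_i)|^2\le C\Lambda_n^2/(\delta R)=o(1)$.

On the points $x_i$, this $g$ lies in the span of affine functions and affine functions multiplied by $O(m)$ sign patterns. The patterns are the $\operatorname{sgn}\tilde\ell_G$, together with the exact patterns of marked and ungrouped neurons. It remains to count the possible sets of patterns.

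*Step 4: counting.* For each scale $t$, fix a maximal $t$-separated grid of hyperplanes meeting the cube. A ball of radius $t'\ge t$ contains $O((t'/t)^d)$ grid points. We repeatedly use that a set of size $u\ge v$ has at most $(eu/v)^v$ subsets of size at most $v$.

Let $t_k=n^{-1/d}R^{-k}$ for $0\le k\le k_*=\lfloor(1-1/d)/\delta\rfloor$. Choose a maximal $3t_k$-separated subset of $\{j:r_j\le t_k\}$ and round it to the $t_k$-grid, obtaining $\mathcal C_k$. For $k\ge1$, the closed $t_k$-balls around the chosen neurons are disjoint and each contains at least three neurons. Hence
$$|\mathcal C_k|\le m/3 .$$

There are $(Cn/m)^m=e^{o(n)}$ choices of $\mathcal C_0$. Each $\mathcal C_k$ lies within $O(t_{k-1})$ of $\mathcal C_{k-1}$, which leaves $O(mR^d)$ candidates and $(CR^d)^{m/3}$ choices. The logarithm of the number of sequences $(\mathcal C_k)$ is therefore at most
$$\tfrac m3\,k_*d\delta\lambda+o(n)\le\tfrac{d-1}{3}m\lambda+o(n).$$

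For each neuron $j$, take the largest $k\le k_*$ with $r_j\le t_k$, and round $j$ to the $(t_k/R^5)$-grid. It lies within $4t_k$ of $\mathcal C_k$, so the set of rounded neurons has $(CR^{5d})^m$ possibilities.

For a leader, $t_k<Rr_j$, so the precision is at most $r_j/R^4\le\theta/R$, as Step 3 requires. For a crowded neuron, the precision is at most $R/n$. Its exact pattern then differs from the rounded one only on $O(R)$ known points, leaving $O(R^d)$ possibilities. These patterns contribute a factor $(CR^d)^m$. Finally, each marked neuron has one of $O(n^d)$ patterns.

All factors after the choice of $(\mathcal C_k)$ total $e^{O(\delta m\lambda)+o(n)}$. ∎

**Proof of Proposition A.1.** Draw an $n\times L$ array of independent examples, and form the training set by choosing one entry uniformly from each row. W.h.p. the array satisfies the slab hypothesis, by Chernoff's bound and a union bound over a polynomial grid of slabs.

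Fix $\eta>0$ and choose $\Omega'$ with $\Pr(X\notin\Omega')\le\eta$. Apply Lemma A.2 to the array inputs in $\Omega'$. Cut each subspace by the $O(n)$ hyperplanes $\{u_j\cdot g_i=t\}$, where $t\in\eta\mathbb Z\cap[-B-1,B+1]$. There are $(Cn/m)^{Cm}=e^{o(n)}$ faces. Pick one vector from each, extended by zero outside $\Omega'$.

The resulting family $\mathcal G$ depends only on the array. W.h.p., each $f$ has a $g\in\mathcal G$ for which the array average of $|\varphi_f-\varphi_g|$ is $O(\eta)$. The training average is then $O(L\eta)$.

Write $\mathrm E_{\rm arr}$ for the array average. Given the array, independence of the row choices and the AM–GM inequality give $\mathbb E\exp(n\mathrm E_{\rm tr}\varphi_g)\le(\mathrm E_{\rm arr}e^{\varphi_g})^n$. Markov's inequality and a union bound over $\mathcal G$ show that w.h.p., for all $f$,
$$\mathrm E_{\rm tr}\varphi_f\le\rho+C_0\delta+O(L\eta)+o(1)+\log\mathrm E_{\rm arr}e^{\varphi_f}.$$

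If the proposition's inequality fails for some $f$, select a violator from a countable dense subset of $\mathcal N_m$, using only the training set. The other array entries are independent of it, so $\mathrm E_{\rm arr}e^{\varphi_f}=\mathrm E_{\rm te}e^{\varphi_f}+O(1/L)+o_{\Pr}(1)$. Taking $L$ large, and then $\delta$ and $\eta$ small, shows that w.h.p. no violator exists. ∎

**Remark.** For unrestricted networks, use all the exact sign patterns in place of Lemma A.2. There are $(Cn^d/m)^m=e^{3\rho n+o(n)}$ sets of them, so the proposition holds with $3\rho$.

## B The Construction

Call $g(x,y,z)$ *regular* if it is bounded, measurable, and Lipschitz in $(x,z)\in[-2,2]^d\times\mathbb R^K$, uniformly in $y$.

Fix a network $f_0$, a number $s>0$, and a regular test function $\varphi$. Let $Q^\circ$ be the law of $(X,Y,f_0(X)+sG)$, where $G$ is an independent standard Gaussian vector. Let $P^\circ$ be obtained by tilting the conditional law given $(X,Y)$ by $e^\varphi$. Put $I=\mathrm{KL}(P^\circ\|Q^\circ)$.

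**Proposition B.1.** Fix $\varepsilon>0$ and finitely many regular functions $g$. For large $n$ there is a random network $F$ that, with probability at least $1-\varepsilon$, is moderate, has rate at most $I+\varepsilon$, and satisfies, for each $g$,
$$\Big|\mathrm E_{\rm tr}g_F-\int g\,dP^\circ\Big|\le\varepsilon,\qquad\Big|\mathrm E_{\rm te}g_F-\int g\,dQ^\circ\Big|\le\varepsilon .$$

We build $F$ in rounds. Each round adds a sparse family of tents and reveals further digits of the inputs.

### B.1 One round

Let $r=n^{-o(1)}$ with $r\le\lambda^{-20}$, and define the directions
$$\mathcal W=\{w:w_1=1,\ \ w_2,\dots,w_d\in(\lambda^{20}/n)\mathbb Z\cap[r,2r]\},\qquad|\mathcal W|=n^{d-1-o(1)}.$$
A slab $S=\{b\le w\cdot x<b+\theta\}$ of width $\theta$ carries the three-neuron tent
$$T_S(x)=\big(1-|2(w\cdot x-b)/\theta-1|\big)_+.$$

Let $\zeta_1,\dots,\zeta_n$ be independent and uniform on given segments in $[-2,2]^d$. The segments are parallel to the second axis and have length $\lambda^{10}/(nr)$. Call them *spread* if, for slabs of width at most $\lambda^2/n$ with directions in $\mathcal W$:

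- each slab meets at most $C\lambda^{10}$ segments;
- two slabs with different directions meet at most $C\lambda$ common segments.

Write $\mathcal E(t)=t\log t-t+1$.

**Lemma B.2.** Suppose the segments are spread. Let $\tau\in(0,1]$, let $\omega_i:[0,1]\to[0,\lambda^2]$ be measurable, and put $M_i=\max(1,\sup\omega_i)$. One can select random slabs, of widths in $[1/(n\lambda^2),\lambda^2/n]$, with the properties below. Here $N(x)$ is the number of selected slabs containing $x$, and all error terms are uniform.

(a) The expected rate of their tents is at most $(1+o(1))\frac\tau n\sum_i\int_0^1\mathcal E(\omega_i)+O(\tau/\lambda)$.

(b) The values $T_S(\zeta_i)$, over selected $S\ni\zeta_i$, have intensity measure within $o(\tau M_i)$ of $\tau\omega_i(t)\,dt$ in total variation. If $\omega_i\equiv0$, then $N(\zeta_i)=0$.

(c) $\mathbb E\,N(\zeta_i)(N(\zeta_i)-1)\le2\tau^2M_i^2$. If the first coordinates of $\zeta_i$ and $\zeta_j$ differ by at least $1/\lambda$, then $\mathbb E\,N(\zeta_i)N(\zeta_j)\le2\tau^2M_iM_j$. For fixed $x$, $\mathbb EN(x)^2\le3\tau$.

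(d) Divide segment $i$ into $\lceil\lambda^{20}\rceil$ equal parts. Each tent varies by at most $4\lambda^{-8}$ on the part containing $\zeta_i$. The expected number of selected slabs meeting that part is at most $3\tau M_i$.

Parts (b)–(d) also hold for extra independent points with $\omega\equiv1$, which do not affect the selection.

**Proof.** For a slab $S$ of width $\theta\le\lambda^2/n$, let $U_i=\omega_i(T_S(\zeta_i))$ if $\zeta_i\in S$, and $U_i=1$ otherwise. Define
$$W(S)=\prod_i\frac{U_i}{\mathbb EU_i},\qquad\kappa(S)=\sum_i\mathbb E\,\mathcal E(U_i).$$
The probabilities $p_i=\Pr(\zeta_i\in S)$ satisfy $p_i\le\lambda^{-8}$ and $\sum_ip_i\le Cn\theta$. Thus $\kappa(S)\le Cn\theta\lambda^2\log\lambda$. Also $\kappa$ is continuous in $\theta$.

Put $\kappa_*=\log|\mathcal W|-\lambda^{2/3}$. For each direction, cover $[-2,2]^d$ by consecutive slabs. Widen each until $\kappa=\kappa_*$ or its width reaches $\lambda^2/n$. The bound on $\kappa$ gives the stated minimum width. Given the $\zeta_i$, select the slabs independently, each with probability
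$$\frac{\tau W(S)}{|\mathcal W|}\,\mathbf 1\{W(S)\le|\mathcal W|\}.$$

*Part (a).* Fix a direction. The tent value at $\zeta_i$ is uniform on $[0,1]$, up to total variation $O(\lambda^{-8})$ from the two end slabs. Hence $\sum_S\kappa(S)=\sum_i\int\mathcal E(\omega_i)+O(n\lambda^{-5})$. The number of slabs in this direction is at most $\sum_S\kappa(S)/\kappa_*+O(n/\lambda^2)$. Now use $\mathbb EW(S)=1$ and $\kappa_*\sim(d-1)\lambda$.

*Part (b).* Under the law tilted by $W(S)$, the variables $\log(U_i/\mathbb EU_i)$ are independent. Their means are nonnegative and equal
$$\frac{\mathbb E[U_i\log U_i]}{\mathbb EU_i}-\log\mathbb EU_i=\mathbb E\,\mathcal E(U_i)+O(\lambda^5p_i^2).$$
These sum to at most $\kappa_*+o(1)$. The variances sum to $O(\lambda\log\lambda)$, because $t\log^2t\le C\mathcal E(t)\log\lambda$ on $[0,\lambda^2]$. Each single variable is at most $3\log\lambda$. By Chebyshev's inequality, the tilted probability that $W(S)>|\mathcal W|$ is $o(1)$, even given $\zeta_i$.

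Thus, given $\zeta_i$, the slab is selected with probability $(1+o(1))\tau U_i/|\mathcal W|$. Summing over directions proves (b).

*Part (c).* For two slabs, $\mathbb E[U_jU_j']/(\mathbb EU_j\,\mathbb EU_j')$ equals 1 unless segment $j$ meets both. In that case it is $1+O(\lambda^{-4})$. If the slabs meet at most $C\lambda$ common segments, any product of these factors is $1+o(1)$.

Distinct slabs through one point have different directions, so this applies to them. Slabs through two points whose first coordinates differ by $1/\lambda$ meet no common segment, since $r\le\lambda^{-20}$. Condition on the point or points in question and sum over pairs of directions. For fixed $x$, add $\mathbb EN(x)\le\tau$.

*Part (d).* On the stated part, $w\cdot x$ varies by at most $2\lambda^{-10}/n$. This bounds the variation of each tent, and shows that the part meets at most two slabs per direction. Given $\zeta_i$, each is selected with probability at most $(1+o(1))\tau M_i/|\mathcal W|$. ∎

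### B.2 Fresh randomness for each round

Put $L_*=\lceil\log^2\lambda\rceil$, $r_l=\lceil\lambda^{20}\rceil^{\,l-1-L_*}$, and $\Delta_{l-1}=\lambda^{10}/(nr_l)$. Then $\Delta_0=n^{-1+o(1)}$.

Modify the data law by making the second input coordinate uniform within its $\Delta_0$-grid interval, given everything else. By Assumption 1, this changes the law by $O(\Delta_0^\beta)$ in total variation. Couple the true sample with a modified sample $(\tilde X_i,\tilde Y_i)$ so that the expected number of mismatches is at most $n^{1-\beta+o(1)}$.

The *level-$l$ segment* of $\tilde X_i$ is obtained by letting its second coordinate range over its $\Delta_l$-grid interval. Initially, reveal the labels and the level-0 segments. In round $l\le L_*$, reveal the level-$l$ segments and draw auxiliary points $\zeta_i^l$ uniformly on them.

Given the history before round $l$, the $\zeta_i^l$ are independent and uniform on the level-$(l-1)$ segments. So Lemma B.2 applies with $r=r_l$ and any weights determined by that history.

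The segments are spread in every round with probability at least $1-1/n$. Indeed, a segment meets a given slab with probability $O(\lambda^{10}/n)$. It meets two slabs of directions $w\ne w'$ with probability $O\big((\lambda^{10}/n)^2/|w-w'|\big)=O(1/n)$. Chernoff's bound and a polynomial grid of slabs give the claim. If spreading fails, we add nothing in that round.

### B.3 Proof of Proposition B.1

Fix a large multiple $L$ of $2K$. Put $\tau=L^{-2/3}$ and $a^2=3Ks^2/(L\tau)$. Let $v_1,\dots,v_L$ cycle through the vectors $\pm ae_1,\dots,\pm ae_K$.

*The ideal walks.* Given $(x,y)$, the *reference walk* starts at $f_0(x)$ and has independent steps $\xi_l$. Step $l$ is zero with probability $1-\tau$, and otherwise equals $tv_l$ with $t$ uniform on $[0,1]$. By the central limit theorem, $\sum_l\xi_l$ tends in law to $sG$ as $L\to\infty$.

The *tilted walk* reweights paths by $e^\varphi$ evaluated at the endpoint. Define
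$$V_l(z)=\mathbb E\,e^{\varphi(x,y,z+\xi_{l+1}+\dots+\xi_L)},\qquad\omega(t)=V_l(z+tv_l)/V_l(z).$$
From state $z$, its step $l$ is a jump $tv_l$ with density $\tau\omega(t)+O(\tau^2)$. The relative entropy of this step with respect to $\xi_l$ is $\tau\int\mathcal E(\omega)+O(\tau^2)$.

These constants do not depend on $L$. Moreover $\log V_l$ is uniformly Lipschitz, so $\mathcal E(\omega)=O(a^2)$. By the chain rule, the expected step entropies sum to the relative entropy of the endpoint tilt. Averaged over $(x,y)$, this tends to $I$, and the endpoint law tends to $P^\circ$.

*The network.* For point $i$, let $x$ be an endpoint of its level-0 segment, let $y=\tilde Y_i$, and set $Z_i^0=f_0(x)$. In round $l$, apply Lemma B.2 with the weights $\omega$ at the states $Z_i^{l-1}$. Writing $\mathcal S_l$ for the selected slabs, put
$$Z_i^l=Z_i^{l-1}+v_l\sum_{S\in\mathcal S_l}T_S(\zeta_i^l),\qquad F=f_0+\sum_{l\le L}v_l\sum_{S\in\mathcal S_l}T_S .$$
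For fixed $L$, part (d) gives
$$\mathbb E\sup\big\{|F(x)-Z_i^L|:x\text{ in the level-}L\text{ segment of }\tilde X_i\big\}=o(1). \tag{4}$$
Parts (b) and (c) give $\mathbb E|Z_i^L|=O(1)$ and $\mathbb E\|F\|_{L^2(\Omega)}^2=O(1)$. The weights are $O(n\lambda^2)$, so $F$ is moderate w.h.p.

*Training and test laws.* Two given training points have first coordinates at least $1/\lambda$ apart w.h.p. By (b) and (c), their joint step is within $O(\tau^2)+o(1)$, in total variation, of two independent tilted steps. Their joint paths are therefore within $O(L^{-1/3})+o(1)$ of independent tilted walks. Likewise, two independent test points, included with $\omega\equiv1$, follow independent reference walks up to the same error.

Together with (4) and the coupling, this determines the first two moments of $\mathrm E_{\rm tr}g_F$ and $\mathrm E_{\rm te}g_F$. Both converge in probability to the required values, as $n\to\infty$ and then $L\to\infty$.

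*Rate.* Sum (a) over the rounds. Replacing the actual states by the ideal ones costs $O(L\tau a^2)\big(O(L^{-1/3})+o(1)\big)$, and $L\tau a^2$ is constant. So the expected rate is at most $I$ in the same iterated limit.

The function $\tilde\varphi=\log(dP^\circ/dQ^\circ)$ is a regular test function. By the previous paragraph, $\mathrm E_{\rm tr}\tilde\varphi_F\to I$ and $\mathrm E_{\rm te}e^{\tilde\varphi_F}\to1$. Proposition A.1 then shows that the rate falls below $I-\eta$ with vanishing probability, for each $\eta>0$. Combined with the bound on its mean, this shows that the rate exceeds $I+\varepsilon$ with vanishing probability. Take $L$ large. ∎

### B.4 Fitting the remaining points

The *$k$-margin* of $z\in\mathbb R^K$ is $z_k-\max_{k'\ne k}z_{k'}$.

**Lemma B.3.** After round $L$, assign labels $k_i$ using the revealed history. Let $\varepsilon_0$ be the fraction of indices for which $F$ has $k_i$-margin below 1 somewhere on the level-$L$ segment. We can add tents so that, w.h.p., the network is moderate and has margin at least 1 at every true training input. The predicted label is $k_i$ at matched points and $Y_i$ at mismatched points. The expected added rate, and the expected volume of $\Omega$ on which the network changes, are at most $C\,\mathbb E[\varepsilon_0\log(e/\varepsilon_0)]+o(1)$, with $C$ depending only on $d$ and $K$.

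**Proof.** Call the indices counted by $\varepsilon_0$ *unfinished*. Treat each class $k$ in turn, for $\lceil50\log\lambda\rceil$ rounds. The total number of rounds stays below $L_*$.

In a round, let $J$ be the set of unfinished indices with $k_i=k$, and let $u=|J|/n$. Do nothing if $u<\lambda^{-2}$. Otherwise apply Lemma B.2 with $\tau=u/4$, with $\omega_i=1/u$ on $J$, and with $\omega_i=0$ off $J$. For each selected slab, add the tent $15\lambda^2e_k(T_S-\frac14)_+$. By (b) and (d), these tents vanish at $\tilde X_i$ for every $i\notin J$.

Declare $i\in J$ finished if a selected tent has $T_S(\zeta_i)\ge\frac12$. Its margin then rises by at least $3\lambda^2$. By (b), (c) and Bonferroni's inequality, this has probability at least $\frac18-\frac1{16}-o(1)\ge\frac1{20}$. Thus $\mathbb E[u\mathbf 1\{u\ge\lambda^{-2}\}]$ shrinks by a factor $19/20$ per round.

By (a) and (c), a round adds expected rate $O(u\log(e/u))$ and affects expected volume $O(u)$. Concavity and geometric decay give the claimed totals. The expected added $L^2$ norm is $O(\lambda^2\log\lambda)$.

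The points not yet handled are mismatched, or unfinished, or have $|F(\tilde X_i)|>\lambda^2$. Their expected number is $O(n/\lambda^2)$. W.h.p. the current network is bounded by $n^2$ on $\Omega$, and the first coordinates of the true inputs are $2n^{-6}$-separated. For each such point, add $3n^2e_k(1-n^6|x_1-X_{i,1}|)_+$, where $k$ is its required label. This fixes that point and affects no other training point. These last tents have weights $O(n^8)$, and their total rate, volume and $L^2$ norm vanish. ∎

## C Proofs of the Main Results

### C.1 Proof of Theorem 1

Put $D=\sigma^2e^{-2\rho}$. We may assume $B$ is large, by adjusting the constants.

*A network with small training error.* Take $0<\rho'<\rho$, $D'=\sigma^2e^{-2\rho'}$ and $s^2=\sigma^2-D'$. Use Proposition B.1 with
$$\varphi(y,z)=-\frac{(y-[z]_{B'})^2}{2D'}\,\mathbf 1\{|y|\le B'\}.$$
Let $B'\to\infty$, and let the fixed networks $f_0$ approach $f^*$ boundedly in probability, using Lusin's theorem and universal approximation.

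Then $P^\circ$ tends to the law under which $Z-f^*(X)\sim N(0,s^2)$ and $Y-Z\sim N(0,D')$ are independent of each other and of $X$. Also $I\to\frac12\log(\sigma^2/D')=\rho'$. Dominated convergence applies because $\varphi\le0$, so Jensen's inequality bounds the conditional relative entropy by $C(1+Y^2)$.

Under the limit law, $\mathbb E(Y-[Z]_B)^2\le D'+O(e^{-cB^2})$. Apply Proposition B.1 to this loss, truncated to bounded $y$. The omitted part is small, uniformly over networks, by the law of large numbers. Taking $\rho'$ close to $\rho$, we find that w.h.p. every approximate minimizer has training error at most $D+\varepsilon$, where $\varepsilon=Ce^{-cB^2}\le1$.

*Small training error determines the test error.* Put $u=[f(X)]_B-f^*(X)$, so that $|u|\le2B$. For fixed real $b$ and $t$, consider
$$\varphi=\frac{\xi^2}{2\sigma^2}-\frac{(\xi-bu)^2}{2D}+tu^2+\rho .$$
Integrating over $\xi$ gives $\mathrm E_{\rm te}e^\varphi=\mathrm E_{\rm te}e^{tu^2}$.

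Apply Proposition A.1 to $\varphi\mathbf 1\{|\xi|\le T\}$, with $T$ large. Truncation raises the test expectation by at most $\Pr(|\xi|>T)$. It changes the training average by at most a constant times $\mathrm E_{\rm tr}(1+\xi^2)\mathbf 1\{|\xi|>T\}$. Hence w.h.p., for all $f\in\mathcal N_m$,
$$t\,\mathrm E_{\rm tr}u^2-\frac{\mathrm E_{\rm tr}(\xi-bu)^2-D}{2D}\le\log\mathrm E_{\rm te}e^{tu^2}+\varepsilon\le t\,\mathrm E_{\rm te}u^2+2t^2B^4+\varepsilon, \tag{5}$$
where the last step is Hoeffding's lemma. Apply (5) to an approximate minimizer in three ways.

- With $t=0$ and $b=1$, the training error is $D+O(\varepsilon)$.
- With $t=0$ and $b=1\pm\sqrt\varepsilon$, we get $|\mathrm E_{\rm tr}u(\xi-u)|=O(B^2\sqrt\varepsilon)$. Since $\mathrm E_{\rm tr}\xi^2\to\sigma^2$, it follows that $\mathrm E_{\rm tr}u^2=\sigma^2-D+O(B^2\sqrt\varepsilon)$.
- With $b=1$ and $t=\pm\sqrt\varepsilon$, we get $|\mathrm E_{\rm tr}u^2-\mathrm E_{\rm te}u^2|=O(B^4\sqrt\varepsilon)$.

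The test error is $\sigma^2+\mathrm E_{\rm te}u^2=2\sigma^2-D+O(B^4\sqrt\varepsilon)$. ∎

### C.2 Proof of Theorem 2

Admissible pairs form a compact set, on which weak convergence is weak-* convergence of the kernels. Since relative entropy is lower semicontinuous, $S(\rho)$ is compact.

Let $\gamma_k(z)$ be the $k$-margin clipped to $[0,1]$. For bounded $v(x,y,k)$, define the test function
$$\varphi^v=\sum_k\gamma_k(z)\,v(x,y,k)-\Big(1-\sum_k\gamma_k(z)\Big)\|v\|_\infty .$$
It is at most $v(x,y,\arg\max z)$, with equality when the gap is at least 1.

*No other pairs occur.* By Proposition A.1, for each continuous $v$ and $\varepsilon>0$, w.h.p. all $(P,Q)\in S_n$ satisfy
$$\int v\,dP-\log\int e^v\,dQ\le\rho+\varepsilon .$$
The supremum of the left side over continuous $v$ is $\mathrm{KL}(P\|Q)$, by the Donsker–Varadhan formula. Each $Q_f$ has the admissible form, and the $(X,Y)$-marginal of $P_f$ converges to the true law. By compactness, finitely many such conditions exclude everything outside a given neighborhood of $S(\rho)$. Adding the closed condition $P(\hat Y=Y)=1$ gives the corresponding half of (b).

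*Every pair occurs.* Pairs with $\mathrm{KL}<\rho$ are dense in $S(\rho)$, by mixing with $(Q,Q)$. In (b) they are dense by mixing $q$ with the true label kernel, since $\rho>H(Y|X)$. By compactness it suffices to approximate one such pair.

First mix both kernels slightly with the uniform kernel, which does not increase KL. Next approximate $q$ by a positive simple function.

For any positive probability vector $q$, the function $b\mapsto\mathbb E\max_k(b_k+G_k)-q\cdot b$ is coercive modulo constant vectors. At a minimizer, $\arg\max(b+G)$ has law $q$. Approximate the resulting simple function $b(x)$, boundedly in probability, by a network $f_1$. Also approximate $P(k|x,y)$ by a kernel that is Lipschitz in $x$ and bounded below.

After these arbitrarily small changes, we still have $\mathrm{KL}(P\|Q)<\rho$. Now $q(\cdot|x)$ is the law of $\arg\max(f_1(x)+G)$, and $v=\log\big(P(k|x,y)/q(k|x)\big)$ is bounded and Lipschitz in $x$.

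Apply Proposition B.1 with $f_0=sf_1$ and $\varphi=\varphi^v$. As $s\to\infty$, the gap exceeds 3 with probability tending to one under $Q^\circ$. The same holds under $P^\circ$, whose density is bounded. Therefore $I\to\mathrm{KL}(P\|Q)$, and the laws of $(X,Y,\arg\max Z)$ under $P^\circ$ and $Q^\circ$ tend to $P$ and $Q$.

For the functions $g$, take finitely many Lipschitz functions of $(x,y)$ multiplied by $\gamma_k(z)$. Include a Lipschitz cutoff equal to 1 for gaps at most 2 and to 0 for gaps at least 3. For large $s$, the pair $(P_F,Q_F)$ is then arbitrarily close to $(P,Q)$, with probability arbitrarily close to one.

Finally apply Lemma B.3 with $k_i=\arg\max Z_i^L$. By (4) and the cutoff, $\varepsilon_0$ is arbitrarily small. So the network becomes decisive, its rate stays below $\rho$, and its two laws change arbitrarily little. For (b), take $k_i=\tilde Y_i$. Then $\varepsilon_0$ is again small, because the perturbed $P(\hat Y\ne Y)$ is small. ∎

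### C.3 Proof of Corollary 3

By Theorem 2(a) and compactness, it suffices to minimize $P(\hat Y\ne Y)$ over $S(\rho)$ and show that the minimizing $Q$ is unique. Write $e(x)=1-q(y^*(x)|x)$.

Where $p(x)\le D$, predict $y^*(x)$. Elsewhere take $e=(p-D)/(1-2D)$, draw $\hat Y$ from $q$, and under $P$ let $Y$ be $\hat Y$ flipped with probability $D$. This pair is admissible, has $\mathrm{KL}=\rho$, and has training error $\mathbb E\min(p,D)$.

Suppose $D>0$, and put $\bar e=D+(1-2D)e\in[D,1-D]$. For every admissible pair, Gibbs' variational inequality gives
$$\mathrm{KL}(P\|Q)+P(\hat Y\ne Y)\log\frac{1-D}{D}\ \ge\ \mathbb E\big[-p\log\bar e-(1-p)\log(1-\bar e)\big]+\log(1-D).$$
The right side is uniquely minimized by $\bar e=\max(p,D)$, and the pair above attains this minimum with equality. Hence no pair in $S(\rho)$ has smaller error, and any pair with equal error has the same $e$.

If $D=0$, the minimal error is zero, and uniqueness follows from (6) below. ∎

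### C.4 Proof of Corollary 4

Let $\eta(\cdot|x)$ be the true label kernel. When $P(\hat Y=Y)=1$,
$$\mathrm{KL}(P\|Q)=\mathbb E[-\log q(Y|X)]=H(Y|X)+\mathbb E\,\mathrm{KL}\big(\eta(\cdot|X)\,\|\,q(\cdot|X)\big). \tag{6}$$
By Theorem 2, w.h.p. there are no interpolators when $\rho<H(Y|X)$, and there are some when $\rho>H(Y|X)$. This gives the limit of $\operatorname{rate}(m^*)$.

The narrowest interpolators lie in $\mathcal N_m$ w.h.p. for every $\rho>H(Y|X)$. Letting $\rho\downarrow H(Y|X)$ in (6) forces their kernels to converge weak-* to $\eta$. Under uniform noise, their clean error therefore tends to $p$.

Under uniform noise, Jensen's inequality shows that a kernel with clean error $e$ has $\mathbb E[-\log q(Y|X)]\ge\Gamma_p(e)$. Equality holds for the kernel that errs uniformly at constant rate $e$. Theorem 2(b) now gives the interval $\{\Gamma_p\le\rho\}$.

The function $\Gamma_p$ is strictly convex, is minimized at $p$, and satisfies $\Gamma_p(1-\frac1K)=\log K$. It is finite on $(0,1)$ and diverges at $0$. This proves (a) and (b). It also shows that the left endpoint of the interval is positive for finite $\rho$ and tends to zero as $\rho\to\infty$. Since $\mathcal N_m$ increases with $m$, a subsequence and diagonal argument gives (c). ∎
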